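\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\allowdisplaybreaks
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{example}{Example}
\newtheorem{rem}{Remark}
\newcommand{\F}{\mathbb{F}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\Rag}{R_{\mathrm{ag}}}

\begin{document}
\title{The Price of Demand-Agnostic Task Assignment in Multi-User
Distributed Computing of Linearly Separable Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that $L$ users request linear combinations of $K$ subfunctions
from servers that each compute at most $M$ subfunctions and reach at most
$\Delta$ users. For linear schemes without subpacketization, the rate
$LK/(\Delta+M-1)$ is known to be optimal over the reals under divisibility
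conditions, but the scheme that attains it assigns the tasks after seeing
the demands. The tessellation scheme fixes tasks and links in advance and
has rate $LK/\max(\Delta,M)$. We ask how much of this gap is the price of
not knowing the demands. Over any infinite field, when
$\min(\Delta,M)\ge3$ and $\max(\Delta,M)\ge4$, we construct a single
topology that serves every demand matrix exactly at rate
$LK/(\Delta+M-1)+O(L+K)$. A new converse shows that this is impossible when
$\min(\Delta,M)=2$. Consequently, over infinite fields and for fixed
$(\Delta,M)\ne(3,3)$, the relative price vanishes as $K,L\to\infty$ if and
only if $\min(\Delta,M)\neq2$. For $M\ge2$, a simpler scheme has asymptotic
rate $LK/(\Delta+M-2)$ over every field. For real schemes whose
coefficients are differentiable functions of the demands, we find the
optimal asymptotic rate for all $\Delta,M\ge2$.
\end{abstract}

\section{Introduction}
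In a distributed computing system, placing datasets on servers, evaluating
heavy subfunctions and setting up links are slow operations, while changing
the coefficients of a linear combination is fast. It is therefore desirable
to complete the slow operations before the users announce their requests,
and to reuse them when the requests change. We study what this costs in
multi-user linearly separable computing. Each of $L$ users wants a linear
combination of $K$ subfunction outputs, and the coefficients form an
$L\times K$ demand matrix $\bD$. A server evaluates at most $M$
subfunctions and sends linear combinations of them to at most $\Delta$
users. Outputs are not subpacketized, recovery must be exact, and the rate
is the total number of messages.

Two rates are known, each under divisibility conditions. The tessellation
scheme of Khalesi and Elia \cite{KhE} is \emph{demand-agnostic}: its tasks
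and links do not depend on $\bD$. Its rate is $LK/\max(\Delta,M)$.
Namboodiri, Peter, Malak and Elia \cite{NPME} lowered the rate to
$LK/(\Delta+M-1)$, which is optimal over $\mathbb R$. They point out in
\cite[Remark~1]{NPME} that their task assignment needs $\bD$ in advance.
For $\Delta=M$ the two rates differ by a factor of almost two. Is
knowledge of the demands responsible for this factor? We show that, in
large systems over infinite fields, it is responsible for none of it when
$\min(\Delta,M)\ge3$ and $\max(\Delta,M)\ge4$, and for a positive part of
it when $\min(\Delta,M)=2$.

\subsection{Related Works}
The closest works are \cite{NPME} and \cite{KhE}, which build on the
multi-user model of \cite{KhE2}. The design in \cite{KhE} assumes disjoint
supports. To our knowledge, its rate was the best known for a fixed
topology serving every demand when $K$ and $L$ are large compared with $M$
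and $\Delta$. For a single user, \cite{NPME1} gives a demand-agnostic
scheme in the range $M\ge K/2$. Single-user systems with a prescribed
assignment are studied in \cite{WSJC,MK} (cyclic assignments, with
stragglers) and in \cite{ZWCSC} (arbitrary assignments).

A fixed topology for \emph{generic} demands is easy to obtain. The scheme
of \cite{NPME} selects $\Delta$ independent columns in each block of $\bD$,
and one can freeze this selection. The frozen scheme, however, can fail
when the selected columns are dependent, as often happens for sparse or
structured demands. The distinction between almost every matrix and every
matrix is familiar in matrix factorization with fixed supports. Le,
Riccietti and Gribonval \cite{LRG} note that the set of attainable products
need not be closed, with LU factorization as the basic example. Our problem
is to find the fewest fixed supports of bounded size for which every matrix
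is attainable. With free supports, the least number of terms for a given
matrix is the $(k,q)$-rank of \cite{ROV}.

\subsection{Our Contributions}
Put $n=\Delta+M-1$. We compare schemes by their \emph{gain}, the limit of
$LK$ divided by the rate as $K,L\to\infty$. Tessellation has gain
$\max(\Delta,M)$, and the demand-dependent scheme of \cite{NPME} has gain
$n$. Each scheme below uses one topology for all demand matrices.
\begin{itemize}
\item Over every field, and for $M\ge2$, we achieve gain $n-1$
(Theorem~\ref{thm:chain}). Thus one more subfunction per server recovers
the gain of \cite{NPME} with no knowledge of the demands.

\item For $\Delta,M\ge2$ we achieve gain $n-\frac12$ over every field other
than $\F_2$. If $\min(\Delta,M)\ge3$, $\max(\Delta,M)\ge4$ and the field is
infinite, we achieve the optimal gain $n$ (Theorem~\ref{thm:hook}). The
scheme is a sparse Gaussian elimination in which the fill-in of earlier
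steps keeps all later pivots non-zero.

\item If $\min(\Delta,M)=2$, we prove that the demand-agnostic gain is
strictly below $n$ over every field (Theorem~\ref{thm:gap}). Counting
degrees of freedom cannot detect this loss. Over infinite fields, these
results decide whether gain $n$ is possible for every pair $(\Delta,M)$
except $(3,3)$, which we leave open (Corollary~\ref{cor:main}).

\item Over $\mathbb R$, for coefficients that are differentiable in $\bD$,
we show that Theorem~\ref{thm:hook} gives the optimal gain for all
$\Delta,M\ge2$, including $(3,3)$ (Theorem~\ref{thm:smooth}).
\end{itemize}

{\bf Notations.} We write $[a:b]=\{a,\dots,b\}$ and $[b]=[1:b]$, and
$\mathbb Z_P$ for the integers modulo $P$. A \emph{cell} is a position in a
matrix. For a set $\mathcal S$, the matrix $\bD_{\mathcal S}$ consists of
the columns of $\bD$ indexed by $\mathcal S$, and $\bff_{\mathcal S}$ is
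the corresponding subvector of $\bff$. Throughout, $1\le\Delta\le L$,
$1\le M\le K$ and $n=\Delta+M-1$.

\section{System Model}
We use the model of \cite{NPME} with its first two phases exchanged. Let
$\F$ be a field and let $\bff=[f_1(W_1),\dots,f_K(W_K)]^\intercal$ collect
the subfunction outputs.

\textit{Computing phase:} The master node fixes a \emph{topology}, that is,
a list of pairs $(\mathcal U_r,\mathcal M_r)$, $r\in[R]$, with
\[
\mathcal U_r\subseteq[L],\quad|\mathcal U_r|\le\Delta,\qquad
\mathcal M_r\subseteq[K],\quad|\mathcal M_r|\le M.
\]
The server in charge of message $r$ evaluates the subfunctions in
$\mathcal M_r$ and is linked to the users in $\mathcal U_r$. A server that
sends several messages appears several times in the list.\footnote{The
number of messages of each server is thus fixed in advance. Otherwise one
could install a server for every possible pair and activate a few of them
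after seeing $\bD$, which is the demand-dependent problem again.}

\textit{Demand phase:} The users announce $\bD\in\F^{L\times K}$. User
$\ell$ wants the $\ell$-th entry of $\bD\bff$.

\textit{Communication phase:} Message $r$ is
$x_r=\sum_{k\in\mathcal M_r}a_{r,k}f_k(W_k)$, and user $\ell$ outputs
$\sum_{r:\,\ell\in\mathcal U_r}c_{\ell,r}x_r$. The coefficients may depend
on $\bD$.

The topology \emph{serves} $\bD$ if there is a factorization
\begin{equation}\label{eq:fact}
\bD=\bC\bA=\sum_{r\in[R]}\bC(:,r)\bA(r,:)
\end{equation}
with $c_{\ell,r}=0$ for $\ell\notin\mathcal U_r$ and $a_{r,k}=0$ for
$k\notin\mathcal M_r$. Equivalently, $\bD$ is a sum of $R$ matrices of rank
at most one, the $r$-th of which is supported on the \emph{tile}
$\mathcal U_r\times\mathcal M_r$. A topology is \emph{universal} if it
serves every $\bD\in\F^{L\times K}$.

The optimal demand-agnostic rate $\Rag=\Rag(K,L,M,\Delta)$ is the least $R$
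for which a universal topology exists. The rate $R^*$ of \cite{NPME} is the
least $R$ such that each $\bD$ is served by some topology with $R$
messages. Clearly $R^*\le\Rag$, and by \cite[Theorem~1]{NPME},
\begin{equation}\label{eq:aware}
R^*\le\Delta\lceil L/\Delta\rceil\lceil K/n\rceil .
\end{equation}
Transposing \eqref{eq:fact} gives
\begin{equation}\label{eq:sym}
\Rag(K,L,M,\Delta)=\Rag(L,K,\Delta,M).
\end{equation}
For fixed $\F$, $M$ and $\Delta$, the optimal demand-agnostic gain is
\begin{equation}\label{eq:gain}
g=\sup_{K,L}\frac{LK}{\Rag}=\lim_{K,L\to\infty}\frac{LK}{\Rag}.
\end{equation}
The two expressions agree because an $L\times K$ matrix can be covered by
$\lceil L/L_0\rceil\lceil K/K_0\rceil$ disjoint blocks of size at most
$L_0\times K_0$, and each block can be served separately.

\section{Achievability Results}
We begin with a scheme that works over every field.

\begin{thm}\label{thm:chain}
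Over any field, and for any $K,L,\Delta$ and $M\ge2$,
\begin{equation}\label{eq:chain}
\Rag\le\Delta\left\lceil\frac L\Delta\right\rceil
\left\lceil\frac{K+\Delta-2}{\Delta+M-2}\right\rceil .
\end{equation}
\end{thm}

\begin{proof}
Let $J$ be the last factor in \eqref{eq:chain}. We serve the users in sets
of $\Delta$ and pad with zero rows and columns, so we may assume that
$L=\Delta$ and $K=J(M-2)+2+(J-1)\Delta$. Partition $[K]$ into sets
$\mathcal Y_1,\dots,\mathcal Y_{J-1}$ of size $\Delta$ and sets
$\mathcal K_1,\dots,\mathcal K_J$. Each $\mathcal K_j$ receives $M-2$
indices, and the two remaining indices go to $\mathcal K_1$ and
$\mathcal K_J$, one each (both to $\mathcal K_1$ if $J=1$).

There are $J$ groups of $\Delta$ servers, all linked to the $\Delta$ users.
Server $\delta$ of group $j$ evaluates the subfunctions in $\mathcal K_j$,
the $\delta$-th one in $\mathcal Y_{j-1}$ if $j>1$, and the $\delta$-th one
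in $\mathcal Y_j$ if $j<J$. These are $M$ subfunctions, and they do not
depend on $\bD$.

Given $\bD$, we construct invertible $\Delta\times\Delta$ matrices by
\begin{equation}\label{eq:rec}
\bC_1=\mathbf I,\qquad
\bC_{j+1}=\bD_{\mathcal Y_j}-\bC_j\boldsymbol\Lambda_j ,
\end{equation}
where $\boldsymbol\Lambda_j=\mathrm{diag}(\lambda_1,\dots,\lambda_\Delta)$
is chosen as follows. The $\delta$-th leading principal minor of
$\bC_j^{-1}\bD_{\mathcal Y_j}-\boldsymbol\Lambda_j$ is an affine function
of $\lambda_\delta$. Its slope is minus the preceding minor, the empty
minor being $1$. We can therefore choose
$\lambda_1,\dots,\lambda_\Delta\in\{0,1\}$ in turn so that all these minors
are non-zero. Then $\bC_{j+1}$ is invertible.

Server $\delta$ of group $j$ sends the $\delta$-th entry of
\[
\mathbf x_j=\bff_{\mathcal Y_{j-1}}
+\bC_j^{-1}\bD_{\mathcal K_j}\bff_{\mathcal K_j}
+\boldsymbol\Lambda_j\bff_{\mathcal Y_j},
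\]
where the first term is absent for $j=1$ and the last for $j=J$. It can do
so because $\boldsymbol\Lambda_j$ is diagonal. The users decode by forming
\[
\sum_{j=1}^J\bC_j\mathbf x_j
=\sum_{j=1}^J\bD_{\mathcal K_j}\bff_{\mathcal K_j}
+\sum_{j=1}^{J-1}(\bC_j\boldsymbol\Lambda_j+\bC_{j+1})\bff_{\mathcal Y_j},
\]
which equals $\bD\bff$ by \eqref{eq:rec}. This takes $\Delta J$ messages
for each set of $\Delta$ users.
\end{proof}

\begin{example}
For $(K,L,M,\Delta)=(7,3,3,3)$ we have $J=2$. Take $\mathcal K_1=\{1,2\}$,
$\mathcal Y_1=\{3,4,5\}$ and $\mathcal K_2=\{6,7\}$. The task sets are
\begin{align*}
&\{1,2,3\},\ \{1,2,4\},\ \{1,2,5\},\\
&\{3,6,7\},\ \{4,6,7\},\ \{5,6,7\}.
\end{align*}
These six messages serve every demand, while tessellation uses seven. If,
for instance, $\bD_{\mathcal Y_1}$ is the all-ones matrix, then
$\boldsymbol\Lambda_1=\mathrm{diag}(0,1,1)$ gives $\det\bC_2=1$.

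For $(K,L,M,\Delta)=(190,100,10,10)$, tessellation has rate $1900$ and
Theorem~\ref{thm:chain} gives $1100$. The demand-dependent optimum over
$\mathbb R$ is $1000$.
\end{example}

In Theorem~\ref{thm:chain}, the entries of $\boldsymbol\Lambda_j$ are used
only to avoid singular matrices. This wastes about one coefficient per
message. The next theorem first halves the waste, and then confines it to
the border of the demand matrix. For a positive integer $P$, let
\[
\rho(P)=2P\left(\lceil L/P\rceil+1\right)\left(\lceil K/P\rceil+1\right).
\]

\begin{thm}\label{thm:hook}
Let $\Delta,M\ge2$.
\begin{itemize}
\item[(a)] If $|\F|\ge3$, then $\Rag\le\rho(2n-1)$. In particular,
$g\ge n-\frac12$.
\item[(b)] Let $\min(\Delta,M)\ge3$ and $\max(\Delta,M)\ge4$. If $\F$ is
infinite or $|\F|>2^{\rho(2n)}+1$, then
\begin{equation}\label{eq:main}
\Rag\le\rho(2n)\le\frac{(L+4n)(K+4n)}{n}.
\end{equation}
\end{itemize}
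\end{thm}

\begin{proof}
Both parts use the same construction, with $P=2n-1$ in (a) and $P=2n$ in
(b).

\emph{The topology.} Let $L'=\lceil L/P\rceil$ and $K'=\lceil K/P\rceil$.
Pad $\bD$ with zeros and partition it into $P\times P$ blocks, indexed by
$(I,J)\in[L']\times[K']$. We call their cells \emph{inner} cells. Surround
them with one layer of border blocks, so that $I\in[0:L'+1]$ and
$J\in[0:K'+1]$. The border rows and columns are deleted at the end. Rows
are named $(I,i)$ and columns $(J,j)$, with $i,j\in\mathbb Z_P$. The
\emph{class} of the cell in row $(I,i)$ and column $(J,j)$ is
$i+j\in\mathbb Z_P$.

There are two types of tiles. Type $\theta\in\{1,2\}$ is specified by a
class $z_\theta$ and by sets of classes $\mathcal A_\theta$ and
$\mathcal B_\theta$, of sizes $\Delta-1$ and $M-1$. For each
$(I,J)\in[0:L']\times[0:K']$, \emph{group} $(I,J)$ has one tile for every
$\theta$ and every $(i,j)$ with $i+j=z_\theta$. This tile has
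\begin{align*}
\text{rows }&(I,i)\text{ and }(I+1,\alpha-j),\quad
\alpha\in\mathcal A_\theta,\\
\text{columns }&(J,j)\text{ and }(J+1,\beta-i),\quad
\beta\in\mathcal B_\theta .
\end{align*}
There are $\rho(P)$ tiles in all, each of size $\Delta\times M$. The cells
of a tile fall into four parts:
\begin{center}
\begin{tabular}{lccc}
part & cells & block & classes\\ \hline
pivot & $1$ & $(I,J)$ & $z_\theta$\\
leg & $\Delta-1$ & $(I+1,J)$ & $\alpha$\\
arm & $M-1$ & $(I,J+1)$ & $\beta$\\
body & the rest & $(I+1,J+1)$ & $\alpha+\beta-z_\theta$
\end{tabular}
\end{center}
The pivot, leg and arm together form the \emph{hook}. The definition gives
the following property.
\begin{itemize}
\item[($*$)] Fix a group, a type, and a position in the tile (the pivot, an
$\alpha$, a $\beta$, or a pair $(\alpha,\beta)$). As $(i,j)$ varies, the
cell in this position runs exactly once through the $P$ cells of its class
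in its block.
\end{itemize}
For an inner block $(I,J)$, all four groups $(I,J)$, $(I-1,J)$, $(I,J-1)$
and $(I-1,J-1)$ exist.

\emph{The elimination.} Suppose that values are given on the hook of a tile
$T$, with a non-zero value $p$ at the pivot. As in a step of Gaussian
elimination, they extend to a rank-one matrix $X_T$ supported on $T$. A
body cell receives the value
\begin{equation}\label{eq:fill}
uv/p,
\end{equation}
where $u$ is the leg value in its row and $v$ is the arm value in its
column.

Let $E$ be a target array on all cells. The \emph{residual} at a cell $x$
is
\begin{equation}\label{eq:res}
y(x)=E(x)-\sum_{T:\ x\in\mathrm{body}(T)}X_T(x).
\end{equation}
The hooks of group $(I,J)$ can meet only the bodies of groups $(I-1,J-1)$,
$(I,J-1)$ and $(I-1,J)$. We treat the groups in increasing order of $I+J$,
so the residuals on a hook are known when its tile is reached. If the hook
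values at each inner cell $x$ add up to $y(x)$, then $\sum_TX_T$ agrees
with $E$ on the inner cells. It remains to arrange this with non-zero
pivots.

\emph{Part (a).} Take $z_1=z_2=0$, and let
$\mathcal A_1,\mathcal B_1,\mathcal A_2,\mathcal B_2$ partition the $2n-2$
non-zero classes. Let $E$ equal $\bD$ on the inner cells and $0$ on the
border. By ($*$), an inner cell of non-zero class lies in exactly one hook.
An inner cell of class $0$ is the common pivot of two tiles of one group,
and lies in no other hook. Give each leg and arm cell its residual. At each
pivot $x$, choose $p\in\F\setminus\{0,y(x)\}$ and give the two tiles the
pivot values $p$ and $y(x)-p$. Both are non-zero, which proves (a).

\emph{Part (b): the classes.} By \eqref{eq:sym} we may assume that
$\Delta\ge3$ and $M\ge4$, so $P=2n\ge12$. Put
\begin{align*}
z_1&=9,&\mathcal A_1^\circ&=\{5,8\},&\mathcal B_1^\circ&=\{4,10,11\},\\
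z_2&=2,&\mathcal A_2^\circ&=\{3,6\},&\mathcal B_2^\circ&=\{0,1,7\}.
\end{align*}
These twelve numbers exhaust $[0:11]$. So do the twelve numbers
$\alpha+\beta-z_\theta$:
\begin{equation}\label{eq:design}
\begin{aligned}
\mathcal A_1^\circ+\mathcal B_1^\circ-z_1&=\{0,6,7,3,9,10\},\\
\mathcal A_2^\circ+\mathcal B_2^\circ-z_2&=\{1,2,8,4,5,11\}.
\end{aligned}
\end{equation}
There are $2n-12=2(\Delta-3)+2(M-4)$ further classes. Use each of them
once, in any fixed way, to enlarge the sets $\mathcal A_\theta^\circ$ and
$\mathcal B_\theta^\circ$ to $\mathcal A_\theta$ and $\mathcal B_\theta$.
By ($*$), every inner cell lies in exactly one hook. We give every hook
cell, including the pivot, its residual.

The \emph{core} of a tile is its $3\times4$ subtile determined by the
pivot, $\mathcal A_\theta^\circ$ and $\mathcal B_\theta^\circ$. The
\emph{core body} consists of the six body cells in the core. A hook cell of
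a tile belongs to the core of that tile if and only if its class is in
$[0:11]$. By ($*$) and \eqref{eq:design}, the core bodies are pairwise
disjoint, contain only cells with class in $[0:11]$, and cover all such
inner cells. A cell with class in $[0:11]$ that lies in no core body is
called a \emph{seed}. All seeds are on the border.

For a scalar $s$, let the target $E$ equal $s\bD$ on the inner cells, $1$
on the seeds, and $0$ on the other border cells.

\emph{Part (b): the case $s=0$.} We claim that every $X_T$ has entries
$\pm1$ on its core and $0$ elsewhere. Assume this for all earlier tiles,
and let $x$ be a hook cell of $T$. There are three cases.
\begin{itemize}
\item If $x$ is outside the core of $T$, then it is not a seed and lies in
no core body. Hence $y(x)=0$.
\item If $x$ is a seed, then $y(x)=1$.
\item Otherwise $E(x)=0$ and $x$ lies in exactly one core body. Hence
$y(x)=\pm1$.
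\end{itemize}
In particular the pivot is $\pm1$, and \eqref{eq:fill} proves the claim for
$T$.

\emph{Part (b): a non-zero $s$.} Now run the elimination with $s$ an
indeterminate. We show by induction that, after $r$ tiles, the entries of
$E$ and of the matrices found so far can be written over a common
denominator $w_r\in\F[s]$ such that
\begin{itemize}
\item $w_r$ and all numerators have degree at most $2^r$, and
\item $w_r(0)\ne0$, and setting $s=0$ gives the entries found in the case
$s=0$.
\end{itemize}
This holds for $r=0$ with $w_0=1$. By \eqref{eq:res}, the hook values of
the next tile have the same form. Its pivot is $p/w_r$ for a polynomial
$p$, and $p(0)/w_r(0)=\pm1$ by the claim above. Its body values have the
form $uv/(pw_r)$, where $u$ and $v$ are numerators of hook values. Thus
$w_{r+1}=pw_r$ completes the induction.

The final denominator is a non-zero polynomial of degree at most
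$2^{\rho(2n)}$. By the assumption on $\F$, it does not vanish at some
$s_0\in\F\setminus\{0\}$. Substitute $s=s_0$ and divide each $X_T$ by
$s_0$. The resulting matrices have rank at most one, are supported on the
tiles, and add up to $\bD$ on the inner cells. The tiles do not depend on
$\bD$, so the topology is universal. The second inequality in
\eqref{eq:main} follows from $\lceil x\rceil\le x+1$.
\end{proof}

\begin{rem}
Part (b) writes the zero demand as a sum of non-zero terms, perturbs this
identity, and rescales. This is the standard use of a regular zero to prove
that a quadratic map is onto (see, e.g., \cite{AK}). The new ingredient is
the design \eqref{eq:design}, which provides such a zero with spare
coefficients only at the border. A body has at least as many cells as a
hook exactly when $(\Delta-2)(M-2)\ge2$, which explains the $3\times4$
core. Our statements concern exact arithmetic, and we make no claim about
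numerical conditioning.
\end{rem}

\section{Converse}
We first record the counting bounds. They follow the arguments of
\cite[Theorems~2 and~4]{NPME}, and we include a proof because we need
arbitrary infinite fields and fixed supports. We then prove two bounds that
go beyond counting.

\begin{lem}\label{lem:count}
Over an infinite field, $\Rag\ge R^*\ge LK/n$. Over $\F_q$,
\[
\Rag\ge\frac{LK}{\Delta+M-\log_q(q-1)}.
\]
\end{lem}

\begin{proof}
A $\Delta\times M$ matrix of rank at most one is the product of a column
with some entry equal to $1$ and a row. Hence the demands that can be
served with $R$ messages form a finite union of images of polynomial maps
$\F^{nR}\to\F^{LK}$. If $nR<LK$, the coordinates of each map are
algebraically dependent, so some non-zero polynomial vanishes on the union.
Over an infinite field, the union then misses some demand.

Over $\F_q$, a tile supports at most
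$1+(q^\Delta-1)(q^M-1)/(q-1)\le q^{\Delta+M}/(q-1)$ matrices of rank at
most one. A universal topology must produce all $q^{LK}$ demands, and
taking logarithms gives the bound.
\end{proof}

\begin{thm}\label{thm:gap}
Let $\min(\Delta,M)=2$ and $\varepsilon=1/(500\max(\Delta,M)^7)$. Over any
field, and for any $K$ and $L$,
\[
\Rag\ge\frac{LK}{\Delta+M-1-\varepsilon}.
\]
\end{thm}

\begin{proof}
By \eqref{eq:sym} we may assume that $\Delta=2\le M$. Take a universal
topology with $R$ messages, and enlarge its tiles to size exactly
$2\times M$. We will show that if $LK$ is close to $(M+1)R$, then for most
messages a demand can force either decoding coefficient to vanish. The
other messages are then too few to cover the cells.

\emph{Step 1: a graph.} Define a multigraph $G$ on the $LK$ cells. For each
$r\in[R]$ and $k\in\mathcal M_r$, join the two cells of
$\mathcal U_r\times\{k\}$ by an edge with \emph{label} $r$. Each component
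lies in one column, so its edges have distinct labels. The entry of
$\bC\bA$ at $(\ell,k)$ is $\sum_rc_{\ell,r}a_{r,k}$, summed over the labels
of the edges at that cell. By universality, no cell is isolated.

By a \emph{tree} we mean a component of $G$ that is a tree. Since $G$ has
$MR$ edges, the number $t$ of trees is at least $LK-MR$. Put
\begin{equation}\label{eq:w}
w=R-t\le(M+1)R-LK.
\end{equation}
The two pairs $(\ell,r)$ with $\ell\in\mathcal U_r$ are the \emph{ports} of
$r$. In a given factorization, a port is \emph{open} if $c_{\ell,r}\ne0$.
We will use the following fact.
\begin{itemize}
\item[(F)] Let $\sigma$ be a subtree of $G$ in column $k$, and suppose that
both ports of each of its labels are open. Then the vector
$\sum_{r\in\sigma}\bC(:,r)a_{r,k}$ cannot have exactly one non-zero entry.
\end{itemize}
Indeed, the edges of $\sigma$ with $a_{r,k}\ne0$ form a forest. If it is
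empty, the vector is zero. Otherwise it has at least two leaves, and the
vector is non-zero at each leaf.

\emph{Step 2: a demand that forces ports to be open.} Process the trees in
any order, starting with no port marked. Let the current tree $\tau$ lie in
column $k$. As long as it has a leaf $(\ell,k)$ whose edge has a label $r$
with $(\ell,r)$ marked, delete this leaf and its edge. Call the remainder
$\tau^\circ$. Set the demand to $1$ at the leaves of $\tau^\circ$ and to
$0$ at the other cells of $\tau$. Then, for each leaf $(\ell,k)$ of
$\tau^\circ$, mark the port $(\ell,r)$, where $r$ labels its edge in
$\tau^\circ$.

We claim that, at every stage, all marked ports are open in every
factorization of every demand having the entries set so far. Suppose this
holds before $\tau$ is processed. Taken in the order of deletion, the
equations at the deleted leaves read $c_{\ell,r}a_{r,k}=0$ with $(\ell,r)$
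open. So $a_{r,k}=0$ for every deleted edge. If $\tau^\circ$ were a single
cell, demanding $1$ there would contradict universality. Hence $\tau^\circ$
has $b_\tau\ge2$ leaves. The equation at each of them reads
$c_{\ell,r}a_{r,k}=1$, which proves the claim.

Each tree marks $b_\tau$ previously unmarked ports. Let $u$ be the number
of ports that are never marked, and let $e=\sum_\tau(b_\tau-2)$. Counting
the $2R$ ports gives $u+e=2w$. Call $\tau$ \emph{good} if $b_\tau=2$ and
both ports of each of its labels are eventually marked, and \emph{bad}
otherwise. A label occurs in at most $M$ trees. Thus, whatever the order,
there are at most $Mu+e\le2Mw$ bad trees, and together they mark at most
$2(Mu+e)+e\le4Mw$ ports.

\emph{Step 3: few small trees share all their labels.} Let $s=6M^2$. A tree
is \emph{small} if it has at most $s$ edges. A label is \emph{exclusive} if
it occurs in exactly one small tree. Let $\mathcal N$ be the set of small
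trees without an exclusive label. We show that
\begin{equation}\label{eq:N}
|\mathcal N|\le78M^6w.
\end{equation}
Let $\mathcal H$ be a maximal subfamily of $\mathcal N$ whose members have
pairwise disjoint label sets. Every tree in $\mathcal N$ contains a label
of a tree in $\mathcal H$, so $|\mathcal N|\le sM|\mathcal H|$. Carry out
Step~2 with the trees of $\mathcal H$ last. Call a label \emph{spoiled} if
it occurs in a small bad tree or has a port marked by a bad tree. There are
at most $2M(s+2)w$ spoiled labels. Since $2M^2s(s+2)\le78M^6$, it suffices
to show that every $\tau\in\mathcal H$ contains a spoiled label.

Let $(\ell,r)$ be a port marked by $\tau\in\mathcal H$, and suppose that
$r$ is not spoiled. Then $\tau$ is good, so the other port of $r$ is also
marked. We first find a good tree $\sigma\ne\tau$ such that $\sigma^\circ$
contains an edge labeled $r$.
\begin{itemize}
\item If the other port is marked by a tree other than $\tau$, let $\sigma$
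be that tree.
\item If both ports are marked by $\tau$, let $\sigma$ be another small
tree containing $r$. It exists because $r$ is not exclusive. It is not in
$\mathcal H$, so it was processed before $\tau$, when neither port of $r$
was marked. Its edge labeled $r$ was therefore not deleted.
\end{itemize}
In both cases $\sigma$ is good because $r$ is not spoiled.

Now change the demand from $1$ to $0$ at the leaf of $\tau^\circ$ in row
$\ell$, put $0$ in all cells outside the trees, and take a factorization of
this demand. No tree processed after $\tau$ contains $r$, so the mark on
$(\ell,r)$ was never used for a deletion. The induction of Step~2 therefore
still shows that every marked port other than $(\ell,r)$ is open. The new
demand has exactly one non-zero entry on $\tau$, so (F) forces
$c_{\ell,r}=0$.

The tree $\sigma^\circ$ is a path through the edge labeled $r$, and the
demand on $\sigma$ is non-zero exactly at the two ends of this path. Remove
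that edge from $\sigma$, and let $\sigma'$ be the part containing the cell
in row $\ell$. The demand has exactly one non-zero entry on $\sigma'$. The
removed edge contributes nothing there, since $c_{\ell,r}=0$, and all ports
of the labels of $\sigma'$ are open. This contradicts (F) and proves
\eqref{eq:N}.

\emph{Step 4: counting cells.} Choose one exclusive label from each small
tree outside $\mathcal N$. The chosen labels are distinct. At most
$MR/s=R/(6M)$ trees are not small, so the number $v$ of labels that are not
chosen satisfies
\begin{equation}\label{eq:v}
v\le w+\frac R{6M}+|\mathcal N|\le\frac R{6M}+79M^6w.
\end{equation}
Call a label \emph{steerable} if one of its edges forms a whole component
of $G$. If a chosen label is not steerable, then its small tree has a
second label, and by exclusivity that label is not chosen. This happens for
at most $Mv$ trees. Hence the number $h$ of labels that are not steerable
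is at most $(M+1)v$.

For each steerable label, reserve the two cells of one such component.
Demanding $0$ in row $\ell$ and $1$ in the other row of the component
reserved for $r$ forces $c_{\ell,r}=0$. Suppose that all edges at some
unreserved cell $(\ell,k)$ had steerable labels. We could then force
$c_{\ell,r}=0$ for all of them at once and demand $1$ at $(\ell,k)$, which
cannot be served. So every unreserved cell lies in the tile of a label that
is not steerable, and
\begin{equation}\label{eq:cells}
LK\le2(R-h)+2Mh\le2R+2(M^2-1)v.
\end{equation}

Finally, suppose that $LK>(M+1-\varepsilon)R$. Then $w<\varepsilon R$ by
\eqref{eq:w}, and $LK-2R>(M-1)(1-\varepsilon)R$. Inequalities
\eqref{eq:cells} and \eqref{eq:v} give
\[
(1-\varepsilon)R<2(M+1)v\le3Mv\le\tfrac12R+237M^7\varepsilon R .
\]
The right side equals $0.974R$, while $\varepsilon<0.001$. This
contradiction completes the proof.
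\end{proof}

\begin{cor}[Price of a demand-agnostic topology]\label{cor:main}
Let $\F$ be infinite, and fix $(\Delta,M)\ne(3,3)$. Then
\[
\lim_{K,L\to\infty}\frac{\Rag}{R^*}=1
\quad\Longleftrightarrow\quad\min(\Delta,M)\ne2 .
\]
For every pair $(\Delta,M)$, including $(3,3)$, the limit exists and is at
most $n/(n-\frac12)$.
\end{cor}

\begin{proof}
By \eqref{eq:aware} and Lemma~\ref{lem:count}, $LK/R^*\to n$ and $g\le n$.
So the limit equals $n/g$. If $\min(\Delta,M)=1$, disjoint tiles of size
$1\times M$ or $\Delta\times1$ give $g=n$. If $\min(\Delta,M)\ge3$ and
$(\Delta,M)\ne(3,3)$, Theorem~\ref{thm:hook}(b) gives $g=n$. If
$\min(\Delta,M)=2$, Theorem~\ref{thm:gap} gives $g<n$. The last statement
follows from Theorem~\ref{thm:hook}(a).
\end{proof}

\begin{rem}
Over every finite field, Theorem~\ref{thm:chain} and Lemma~\ref{lem:count}
give $n-1\le g\le n+1$ for $M\ge2$. If $\min(\Delta,M)\ge3$ and
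$\max(\Delta,M)\ge4$, then $g\to n$ as $q\to\infty$. The upper bound comes
from Lemma~\ref{lem:count}. For the lower bound, apply
Theorem~\ref{thm:hook}(b) with large fixed $K,L$ and use the supremum in
\eqref{eq:gain}.
\end{rem}

Over $\mathbb R$, one may also want the coefficients to follow the demand
smoothly. Let $g_{\mathrm{diff}}$ be defined as in \eqref{eq:gain}, but
allowing only topologies for which $\bC$ and $\bA$ in \eqref{eq:fact} can
be chosen as differentiable functions of $\bD\in\mathbb R^{L\times K}$. For
this class we obtain the exact gain.

\begin{thm}\label{thm:smooth}
For $\F=\mathbb R$ and $\Delta,M\ge2$,
\[
g_{\mathrm{diff}}=\begin{cases}
\Delta+M-1,&\text{if }(\Delta-2)(M-2)\ge2,\\
\Delta+M-\frac32,&\text{otherwise.}
\end{cases}
\]
\end{thm}

\begin{proof}
We first check that the schemes of Theorem~\ref{thm:hook} belong to the
class. Factor each $X_T$ as its pivot column times its pivot row divided by
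the pivot. In part (a), choose $p=1+y(x)^2$, which never equals $0$ or
$y(x)$. In part (b), the pivots are non-zero when $s\bD=\mathbf 0$. By
continuity, the elimination is defined and differentiable on some ball
$\|s\bD\|<\eta$ in the Frobenius norm, and we take $s=\eta/(1+\|\bD\|^2)$.
This proves both lower bounds on $g_{\mathrm{diff}}$.
Lemma~\ref{lem:count} gives $g_{\mathrm{diff}}\le n$.

Now let $(\Delta-2)(M-2)\le1$, so that $\min(\Delta,M)=2$ or $\Delta=M=3$.
Take a differentiable factorization with $R$ messages. Let $\mathbf c_r$
and $\mathbf a_r$ be the $r$-th column of $\bC$ and the $r$-th row of $\bA$
at $\bD=\mathbf 0$, and let $u_r$ and $v_r$ be the sizes of their supports.
Differentiating \eqref{eq:fact} at $\bD=\mathbf 0$ shows that
$\mathbb R^{L\times K}$ is the sum of the spaces
\[
\mathcal T_r=\{\mathbf x\mathbf a_r+\mathbf c_r\mathbf y:\
\mathrm{supp}\,\mathbf x\subseteq\mathcal U_r,\
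\mathrm{supp}\,\mathbf y\subseteq\mathcal M_r\}.
\]
Let $\mathcal V$ be the union of the supports of the matrices
$\mathbf c_r\mathbf a_r$. These matrices add up to zero, so each cell of
$\mathcal V$ lies in at least two supports. Hence
$|\mathcal V|\le\frac12\sum_ru_rv_r$. Let $d_r$ be the dimension of
$\mathcal T_r$ modulo the matrices supported on $\mathcal V$. Then
\[
LK\le\sum_{r\in[R]}\left(d_r+\tfrac12u_rv_r\right).
\]
If $u_rv_r=0$, the $r$-th summand is at most $\max(\Delta,M)\le n-1$.
Otherwise $d_r\le(\Delta-u_r)+(M-v_r)$, and the summand is at most
\[
n-1+\tfrac12(u_r-2)(v_r-2).
\]
For the pairs $(\Delta,M)$ under consideration, $1\le u_r\le\Delta$ and
$1\le v_r\le M$ imply $(u_r-2)(v_r-2)\le1$. Therefore
$LK\le(n-\frac12)R$.
\end{proof}

\begin{rem}
Differentiability is a real restriction. For $(K,L,M,\Delta)=(4,2,2,2)$,
take the task sets $\{1,2\}$, $\{2,3\}$ and $\{3,4\}$. Let $\bC(:,1)$ and
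$\bC(:,3)$ span lines containing the first and last columns of $\bD$, and
let $\bC(:,2)$ span a line different from both. This serves every demand
over every field, so $g\ge8/3$ for $\Delta=M=2$, whereas
$g_{\mathrm{diff}}=5/2$.

We have not determined $g$ when $\min(\Delta,M)=2$, and the constant in
Theorem~\ref{thm:gap} is not optimized. For $\Delta=M=3$ over an infinite
field, we know only that $9/2\le g\le5$.
\end{rem}

\end{document}
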